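# Oblique Triangulations and the Attainable Accuracy of Policy Functions in Stochastic Growth Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Santos and Vigo showed that dynamic programming with piecewise linear interpolation computes the policy function of a strongly concave growth model with an error of order $h$, the mesh size. In this paper we show that the order depends on the orientation of the mesh. We construct triangulations with no facet parallel to a direction in which the shock is continuously distributed. On these meshes the same algorithm, with exact integration and uniformly interior solutions, has policy error $o(h)$. The error is $O(h^2)$ if the value function has Lipschitz second derivatives and the shock has an additive innovation with a density of bounded variation. One such innovation suffices for any number of capital stocks. We then prove that the quadratic order cannot be improved in general. For each state dimension $d\ge2$ there is an infinitely differentiable model in which every sufficiently fine triangulation with $N$ vertices has a maximal policy error of at least $cN^{-2/d}$. In the same model rectangular grids converge at a strictly slower rate.

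## 1. Introduction

Simulations of a dynamic economy are generated from its policy function, and so the accuracy of this function is usually what matters in applications. Santos and Vigo (1995) [see also Santos and Vigo-Aguiar (1998)] studied value iteration with piecewise linear interpolation over an arbitrary triangulation of mesh size $h$. They bounded the error by a multiple of $h^2$ for the value function and by a multiple of $h$ for the policy function.

The second bound is the square root of the first, a relation examined further by Maldonado and Svaiter (2007). Other work has bounded the policy error by Euler equation residuals [Santos (2000)] or has changed the approximation operator [e.g., Judd and Solnick (1994) and Stachurski (2008)]. For the piecewise linear scheme itself we know of no general estimate better than the linear one. There seems to be a good reason: the policy depends on the slope of the value function, and a piecewise linear function has slope errors of order $h$.

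In this paper we show that this obstacle can be removed by the choice of mesh. The policy depends only on the *expected* slope. On a rectangular grid the kinks occur at the same capital stocks for every value of the shock, and they survive integration. If every facet is oblique to the direction of the shock, the leading slope errors cancel. With one capital stock and one shock it is enough to move every other row of the grid by half a step and interpolate over the resulting triangles. Under the interiority and regularity conditions of Section 2, and with exact integration, the policy error is then $o(h)$. It is $O(h^2)$ when the Hessian of the value function is Lipschitz and the innovation is additive with a density of bounded variation (Theorem 3.4).

We then ask how much further the scheme can be improved. Let there be $l$ capital stocks, $m$ exogenous states and $N$ vertices, so that the quadratic order reads $N^{-2/(l+m)}$. We exhibit one infinitely differentiable model in which no fine triangulation attains a better order uniformly over states, even if it is designed for that model. In that model fine rectangular grids cannot improve on $N^{-2/(2l+m)}$, however their nodes are placed (Theorem 3.7). Two further lower bounds explain our hypotheses. With only bounded second derivatives, the linear order is the best uniform one (Theorem 3.8). In nondegenerate one-sector models the order is exactly linear on uniform rectangular grids, and also on our meshes if the shock has finitely many outcomes (Theorem 3.9).

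Several ingredients are borrowed. Our meshes are linear images of the triangulation of Freudenthal (1942), used in dynamic programming by Lovejoy (1991). That averaged gradients superconverge on uniform meshes is classical in finite elements [Křížek and Neittaanmäki (1984)], and the smoothing effect of oblique projection underlies box splines [de Boor, Höllig and Riemenschneider (1993)]. Here the conditional expectation performs the averaging, inside a nonlinear fixed-point equation. Our test models are built backwards from their solutions, as in Boldrin and Montrucchio (1986). Earlier lower bounds concern Lipschitz problems [Chow and Tsitsiklis (1989)] or piecewise constant policies [Saldi, Yüksel and Linder (2017)]. Theorem 3.8 uses the standard device, found in the first of these papers, of hiding a perturbation between the nodes. That device is not available for the fixed smooth model of Theorem 3.7.

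Section 2 describes the model and the algorithm. Section 3 contains the upper and lower bounds, and Section 4 applies them to two examples. Section 5 concludes. Three proofs are deferred to the Appendix.

## 2. The Model and Preliminary Considerations

A state is a point $x=(k,z)$ of $S=K\times Z\subset R^l\times R^m$, and $d=l+m$. The shock follows $z_t=\varphi(z_{t-1},\varepsilon_t)$ with i.i.d. innovations $\varepsilon_t$ and transition function $Q$. For a function $V$ on $S$ write
$$\overline V(y,z)=\int V(y,z')\,Q(z,dz').$$
Given a feasible set $\Omega\subset K\times K\times Z$, a return function $v$ and $0<\beta<1$, let
$$TV(x)=\max_{y:\,(k,y,z)\in\Omega}\ v(k,y,z)+\beta\overline V(y,z). \tag{2.1}$$
The value function solves $W=TW$, and the policy $g(x)$ is the maximizer for $V=W$. Our first four assumptions are those of Santos and Vigo, stated for a compact domain.

ASSUMPTION 1: *$K$ and $Z$ are compact convex polytopes with non-empty interior. $\Omega$ is the graph of a continuous correspondence from $S$ to $K$ with non-empty compact values, and its section at each $z$ is convex.*

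ASSUMPTION 2: *$v$ is continuous, and it is $C^2$ on $\operatorname{int}\Omega$ with bounded first and second derivatives. For some $\alpha>0$ and all $z$, the function $v+\frac\alpha2|y|^2$ is concave in $(k,y)$.*

ASSUMPTION 3: *Optimal paths that start in $\operatorname{int}S$ remain in $\operatorname{int}\Omega$.*

ASSUMPTION 4: *$\varphi$ is continuous, and it is $C^2$ in $z$ with bounded, jointly continuous derivatives. The first and second derivatives of $z_t$ with respect to $z_0$ are bounded uniformly over dates and realizations.*

We take the following facts from Santos and Vigo (1995, Sections 2 and 3.1). The function $W$ is continuous on $S$ and concave in $k$. On $\operatorname{int}S$ it is $C^2$ with $\|D^2W\|\le\gamma$ for some $\gamma>0$, the policy $g$ is $C^1$, and at $y=g(x)$
$$D_1W(x)=D_1v(k,y,z),\qquad D_2v(k,y,z)+\beta D_1\overline W(y,z)=0. \tag{2.2}$$
Strong concavity also gives, for every $x\in S$ and every feasible $y$,
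$$v(k,y,z)+\beta\overline W(y,z)\le W(x)-\tfrac\alpha2|y-g(x)|^2. \tag{2.3}$$

Let $I$ denote piecewise linear interpolation on a triangulation of $S$, or multilinear interpolation on a rectangular grid. In both cases
$$IV(x)=\sum_j\lambda_j(x)V(x^j),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1,\quad\sum_j\lambda_jx^j=x, \tag{2.4}$$
where the $x^j$ are the vertices of a cell containing $x$. The operator $IT$ is a monotone contraction of modulus $\beta$, and its fixed point $W^h$ is the computed value function. The computed policy $g^h(x)$ is a maximizer in (2.1) for $V=W^h$. Ties are broken by any rule that depends only on $x$ and the set of maximizers. Norms of functions are suprema over $S$. If the cells have diameter $O(h)$, then $\|IW-W\|=O(h^2)$, and the estimates of Santos and Vigo are $\|W-W^h\|=O(h^2)$ and $\|g-g^h\|=O(h)$.

We add two assumptions. The first keeps next period's state away from the boundary. The second says that the shock is continuously distributed in at least one direction.

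ASSUMPTION 5: *There are compact convex sets $K_0\subset\operatorname{int}K$ and $Z_0\subset\operatorname{int}Z$ such that $g(S)\subset K_0$, and $\varphi(z,\varepsilon)\in Z_0$ for all $z$ and all $\varepsilon$ in the support of the innovation.*

ASSUMPTION 6: *There is a unit vector $e\in R^m$ such that*
$$\nu(r)=\sup\Big|\int[f(z'+se)-f(z')]\,Q(z,dz')\Big|$$
*tends to zero with $r$. The supremum is over $z\in Z$, $|s|\le r$, and Borel functions $f$ on $R^m$ with $|f|\le1$.*

Assumption 6 holds if $\varphi(z,\varepsilon)=\varphi_0(z)+\varepsilon$ and $\varepsilon$ has a density, either on $R^m$ or on the line spanned by $e$. If this density has bounded variation, then $\nu(r)=O(r)$. Uniform and truncated normal innovations are of this kind.

Fix a compact convex set $S_1=K_1\times Z_1\subset\operatorname{int}S$ with $K_0\times Z_0$ in its interior. Fix also a compact convex $K_*\subset\operatorname{int}K_1$ with $K_0$ in its interior. Let $\omega$ be a concave modulus of continuity of $D^2W$ on $S_1$, and put
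$$\delta(h)=\omega(h)+\nu(h).$$
Then $\delta(h)\to0$ as $h\to0$. Both $\omega$ and $\nu$ are non-decreasing and subadditive, so that $\omega(cr)\le(1+c)\omega(r)$, and likewise for $\nu$.

## 3. Theoretical Results

We first construct the meshes and bound their error. We then turn to lower bounds. The letters $c$ and $C$ denote positive constants, independent of $h$ and $N$, that may change from line to line.

### 3.1. Accuracy Estimates for Oblique Triangulations

Let $\xi_1,\dots,\xi_d$ be independent linear forms on $R^d$, and let $\xi_0=0$. Denote by $L_a$ the $d(d+1)/2$ forms $\xi_j-\xi_i$ with $0\le i<j\le d$. We call the hyperplanes $\{L_a=nh\}$, for integer $n$, *walls*. The walls cut $R^d$ into simplices, whose vertices are the points at which every $\xi_i/h$ is an integer. This is Freudenthal's triangulation in the coordinates $\xi/h$. Intersect these simplices with $S$, and triangulate the pieces cut by the boundary without adding further vertices. The result is a triangulation of $S$ with mesh size $O(h)$ and $O(h^{-d})$ vertices.

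We call this triangulation *oblique* if $L_a(0,e)\ne0$ for every $a$. If $e$ is the last coordinate vector, one may take $\xi_d(x)=x_d$ and $\xi_i(x)=x_i+(i/d)x_d$ for $i<d$. For $l=m=1$ the walls are then level lines of $z$ and $k\pm z/2$. This is the grid with alternate rows moved by half a step.

In this subsection Assumptions 1–6 hold, the forms $\xi_i$ are fixed, and the triangulation is oblique. We take $h$ small, so that every simplex meeting $K_*\times Z_0$ lies in $S_1$. These simplices have finitely many shapes. Hence, for an affine function $V$ on one of them,
$$|DV|\le Ch^{-1}\max_{i,j}|V(x^i)-V(x^j)|. \tag{3.1}$$

Our first lemma is a variant of inequality (3.3) of Santos and Vigo. It is proved in the Appendix.

LEMMA 3.1: *There is $\eta<1$ such that the optimal paths from any $x,x'\in S_1$, driven by the same innovations, satisfy $\beta^tE|x_t-x_t'|^2\le C\eta^t|x-x'|^2$.*

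The squares $L_a^2$ form a basis of the quadratic forms on $R^d$. We may therefore define functions $w_a$ and $\tau$ on $S_1$ by
$$\tfrac12\,p\cdot D^2W(x)p=\sum_aw_a(x)L_a(p)^2\quad(p\in R^d),\qquad\tau=\tfrac16\sum_aw_a .$$
They are bounded and have modulus of continuity $C\omega$. Let $b$ be the function of period one with $b(t)=t(1-t)$ on $[0,1]$. Its mean is $1/6$, and the mean of $b'$ is zero.

LEMMA 3.2: *For $x\in K_*\times Z_0$,*
$$(IW-W)(x)=h^2\sum_aw_a(x)\,b(L_a(x)/h)+O(h^2\omega(h)).$$
*If $x$ lies on no wall, then also*
$$D(IW-W)(x)=h\sum_aw_a(x)\,b'(L_a(x)/h)\,L_a+O(h\,\omega(h)).$$

PROOF: On each simplex, $L_a/h$ lies between two consecutive integers and takes only these values at the vertices. Thus $L_a^2+h^2b(L_a/h)$ is affine on the simplex and agrees with $L_a^2$ at its vertices. That is,
$$I(L_a^2)=L_a^2+h^2b(L_a/h). \tag{3.2}$$
The second-order Taylor polynomial $P$ of $W$ at $x$ is $\sum_aw_a(x)L_a^2$ plus an affine function. So (3.2) gives the leading terms. The remainder $W-P$ vanishes at $x$ together with its gradient, and it is $O(h^2\omega(h))$ at the vertices of a simplex containing $x$. Now apply (2.4) and (3.1) to $I(W-P)$. ∎

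To leading order, then, the interpolation error is a sum of plane waves, one for each family of walls. Obliqueness means that the shock moves across all of them.

LEMMA 3.3: *For $y\in K_*$ and $z\in Z$,*
$$\overline{IW-W}(y,z)=h^2\,\overline\tau(y,z)+O(h^2\delta(h)).$$
*Moreover, $\overline{IW-W}(\cdot,z)$ is Lipschitz on $K_*$ with constant $Ch\,\delta(h)$.*

PROOF: Let $\psi$ be $b-1/6$ or $b'$. Put $f(z')=w_a(y,z')\,\psi(L_a(y,z')/h)$ on $Z_1$, and $f=0$ elsewhere. In the direction $e$ the second factor has mean zero and period $r=h/|L_a(0,e)|$. Hence for $z'\in Z_0$
$$\frac1r\int_0^rf(z'+se)\,ds=O(\omega(h)).$$
By Assumption 6, the integral of the left side against $Q(z,\cdot)$ differs from that of $f$ by at most $C\nu(r)$. Therefore
$$\int w_a(y,z')\,\psi(L_a(y,z')/h)\,Q(z,dz')=O(\delta(h)). \tag{3.3}$$
With Lemma 3.2 this proves the first claim.

Next fix $y$, and let $H$ be the set of $z'$ for which $(y,z')$ lies on a given wall. The translates $H+se$ are pairwise disjoint, so all but countably many are $Q(z,\cdot)$-null. Letting $s\to0$ along null translates, Assumption 6 gives $Q(z,H)=0$. Thus, for each $y$, the point $(y,z')$ almost surely lies on no wall. By Fubini's theorem, the increment of $\overline{IW-W}(\cdot,z)$ along a segment in $K_*$ is then the line integral of $\int D_1(IW-W)(y,z')\,Q(z,dz')$. This integrand is $O(h\,\delta(h))$ by Lemma 3.2 and (3.3). ∎

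The vertex values of $W^h$ are themselves in error by $O(h^2)$, and irregular errors of that size would again produce slopes of order $h$. We show that they are regular. For $x\in S$, with optimal path $\{x_t\}$, let
$$u(x)=E\sum_{t\ge1}\beta^t\tau(x_t).$$

THEOREM 3.4: *Under Assumptions 1–6, on oblique triangulations,*
$$W^h(x^j)=W(x^j)+h^2u(x^j)+O(h^2\delta(h)) \tag{3.4}$$
*uniformly over the vertices, and*
$$\|g-g^h\|\le Ch\,\delta(h). \tag{3.5}$$
*In particular the policy error is $o(h)$. It is $O(h^2)$ if $D^2W$ is Lipschitz on $S_1$ and $\nu(r)=O(r)$.*

PROOF: The function $u$ is bounded and satisfies
$$u(x)=\beta(\overline\tau+\overline u)(g(x),z). \tag{3.6}$$
For $x,x'\in S_1$, Jensen's inequality and Lemma 3.1 give
$$|u(x)-u(x')|\le C\sum_{t\ge1}\beta^t\,\omega\big(C\beta^{-t/2}|x-x'|\big)\le C\omega(|x-x'|). \tag{3.7}$$
Note also that if $\|V-W\|=O(h^2)$, then by (2.3) every maximizer in (2.1) lies within $O(h)$ of $g(x)$, and hence in $\operatorname{int}K_*$.

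Let $F=I(W+h^2u)$, so that $\|F-W\|=O(h^2)$. By Lemma 3.3 and (3.7),
$$\overline F=\overline W+h^2(\overline\tau+\overline u)+O(h^2\delta(h))\quad\text{on }K_*\times Z.$$
The function $\overline\tau+\overline u$ has modulus $C\omega$ in $y$. So by (3.6), for feasible $y$ within $O(h)$ of $g(x)$,
$$v(k,y,z)+\beta\overline F(y,z)=v(k,y,z)+\beta\overline W(y,z)+h^2u(x)+O(h^2\delta(h)).$$
Maximizing over $y$ gives $TF=W+h^2u+O(h^2\delta(h))$ on $S$. Thus $\|ITF-F\|=O(h^2\delta(h))$. Since $IT$ is a contraction, $\|W^h-F\|\le\|ITF-F\|/(1-\beta)$, and (3.4) follows.

By (3.4), (3.7) and (3.1),
$$|D(W^h-IW)|\le Ch\,\delta(h) \tag{3.8}$$
on every simplex meeting $K_*\times Z_0$. Together with Lemma 3.3, this shows that $R=\overline{W-W^h}(\cdot,z)$ is Lipschitz on $K_*$ with constant $Ch\,\delta(h)$. Let $y=g^h(x)$. In the computed problem $y$ is at least as good as $g(x)$, and so (2.3) yields
$$\tfrac\alpha2|y-g(x)|^2\le\beta\,[R(g(x))-R(y)]\le Ch\,\delta(h)\,|y-g(x)|.$$
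This is (3.5). ∎

Two consequences are proved in the Appendix. The first obtains an order above one from smoothness of the primitives. The second concerns a familiar difficulty, namely that linear interpolation in several variables does not preserve concavity.

COROLLARY 3.5: *Suppose in addition that $D^2v$ is Lipschitz, that $D_{11}\varphi(\cdot,\varepsilon)$ is Lipschitz uniformly in $\varepsilon$, and that $\nu(r)=O(r)$. Then $\|g-g^h\|=O(h^{1+\theta})$ for some $\theta>0$. If $\|D_1g\|\le1$ on $S_1$, one may take $\theta=1$.*

COROLLARY 3.6: *Suppose that $D^2W$ is Lipschitz on $S_1$ and $\nu(r)=O(r)$. Then on $\operatorname{int}K_*$ the function $\overline{W-W^h}(\cdot,z)$ has a gradient with Lipschitz constant $Ch$. Hence for small $h$ the computed objective is strongly concave over the feasible choices in $K_*$, and its maximizer is unique.*

REMARKS:

1. By (3.4), the scaled errors $(W^h-W)/h^2$ at the vertices converge to $u$. This justifies, on oblique meshes, the practice of estimating error constants by refinement. Also, $(4W^{h/2}-W^h)/3$ has error $O(h^2\delta(h))$ at common vertices.

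2. The proof of (3.5) applies to any function that is piecewise linear on the same mesh and within $O(h^2\delta(h))$ of $W^h$. For the quadratic order it suffices to stop value iteration at a tolerance of $h^3$.

3. The constants in Theorem 3.4 depend only on $\alpha,\beta,\gamma$, the Lipschitz constant of $g$ on $S_1$, the bounds in Assumption 4, and the fixed sets, forms and direction $e$.

### 3.2. Lower Bounds

Let $l,m\ge1$ and $0<\beta<1$ be arbitrary. Set
$$K=[-50,50]^l,\quad K'=[-10,10]^l,\quad Y=[5,7]^l,\quad Z=[-m^{-1/2},m^{-1/2}]^m,$$
and $\Omega=K\times K'\times Z$. Let the shocks be i.i.d. and uniform on $Z_0=\frac12Z$. Then $\nu(r)=O(r)$, and $\overline V$ depends only on $y$. Given smooth functions $W$ on $S$ and $G:K\to\operatorname{int}K'$, and a constant $A>0$, define
$$v(k,y,z)=W(k,z)-\beta\overline W(y)-\tfrac A2|y-G(k)|^2. \tag{3.9}$$
Then $TW=W$ and $g(k,z)=G(k)$. All of Assumptions 1–6 are immediate except the concavity of $v$.

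THEOREM 3.7: *For all $l,m\ge1$ and $0<\beta<1$ there are a $C^\infty$ model of the form (3.9), satisfying Assumptions 1–6, and a constant $c>0$ with the following properties.*

*(i) Every triangulation with $N$ vertices and cells of diameter at most one has $\|g-g^h\|\ge cN^{-2/(l+m)}$.*

*(ii) Every rectangular grid with $N$ vertices and cells of diameter at most one has $\|g-g^h\|\ge cN^{-2/(2l+m)}$.*

*(iii) Oblique triangulations have $\|g-g^h\|=O(N^{-2/(l+m)})$.*

No uniformity or shape regularity is required in (i) and (ii). The idea is to make $W$ flat in one region and curved in another. No mesh can then equalize the value error between the two regions, and a value error that varies must distort choices somewhere.

PROOF: *The model.* Let $\chi$ be a $C^\infty$ convex function with $\chi=0$ on $(-\infty,2]$ and $\chi'\ge1$ on $[16,\infty)$. Let $\zeta:R^l\to[0,1]$ be $C^\infty$, equal to one on $[0,8]^l$ and to zero outside $[-1,9]^l$. With $k^0=(41,\dots,41)$, put
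$$W(x)=-\chi(|x|^2)-M\chi\big(|k|^2/(100\,l)\big),\qquad G(k)=\zeta(k-k^0)\,(k-k^0).$$
The function $W$ is concave on $S$. The range of $G$ contains $[0,8]^l$ and is contained in $[-1,9]^l$.

The second term of $W$ vanishes on $K'\times Z$. We may therefore fix $A\ge2+\sup_{K'}\|D^2\overline W\|$ independently of $M$, which gives $D_{22}v\le-2\,\mathrm{Id}$. For $k$ outside $[40,50]^l$ the function $G$ vanishes, so $D_{12}v=0$ and $D_{11}v\le0$. For $k$ in that cube, $D_{11}W\le-(M/50l)\,\mathrm{Id}$, while $D_{12}v$ and $D_{11}v-D_{11}W$ are bounded independently of $M$. Hence for large $M$ Assumption 2 holds with $\alpha=1$. Part (iii) now follows from Theorem 3.4.

*The value error.* Consider a mesh as in (i) or (ii), and let $\Delta=\|g-g^h\|$. We may assume $\Delta\le1/2$. Concavity gives $ITW=IW\le W$, and monotonicity of $IT$ then gives $W^h\le IW$. Hence
$$R:=\overline{W-W^h}\ \ge\ \overline{W-IW}\ \ge\ 0. \tag{3.10}$$
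Define
$$\Phi(s)=\min_{y\in K'}\ \tfrac A2|y-s|^2+\beta R(y). \tag{3.11}$$
By (3.9), $TW^h(x)=W(x)-\Phi(G(k))$, and $g^h(x)$ is a minimizer in (3.11) for $s=G(k)$.

Every vertex of a cell meeting $\{0\}\times Z$ has $|k|\le1$. At such a vertex $W=0$ and $G=0$, so $W^h=-\Phi(0)$. Therefore $R(0)=\Phi(0)\le\beta R(0)$, and $\Phi(0)=0$.

For each $s\in[0,8]^l$ there is a minimizer $y_s$ with $|y_s-s|\le\Delta$. Using it as a candidate at $s'$ gives
$$\Phi(s')\le\Phi(s)+A\Delta|s'-s|+\tfrac A2|s'-s|^2.$$
Summing over finer and finer subdivisions of a segment, we find that $\Phi$ is Lipschitz on $[0,8]^l$ with constant $A\Delta$. Since $\Phi(0)=0$,
$$\beta R(y_s)\le\Phi(s)\le C\Delta\qquad\text{for }s\in[0,8]^l. \tag{3.12}$$

*Part (i).* Let $\rho(x)$ be the distance from $x$ to the nearest vertex. For $|x|\ge4$, the convexity of $\chi$ and (2.4) give
$$(W-IW)(x)\ge\chi'(|x|^2)\sum_j\lambda_j\big(|x^j|^2-|x|^2\big)\ge\sum_j\lambda_j|x^j-x|^2\ge\rho(x)^2 .$$
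For $s\in Y$ we have $|y_s|\ge4$ and $\rho(s,z')\le\rho(y_s,z')+\Delta$. So by (3.10) and (3.12),
$$\int_{Z_0}\rho(s,z')^2\,dz'\le C\Delta\qquad\text{for }s\in Y. \tag{3.13}$$
For small $c$, the $N$ balls of radius $cN^{-1/d}$ about the vertices cover at most half of $Y\times Z_0$. Integrating (3.13) over $Y$ therefore gives $\Delta\ge cN^{-2/d}$.

*Part (ii).* Let the grid have $N_z$ nodes in $Z$ and $N_i$ nodes on the $i$th capital axis. The distance from $z'$ to the nearest node in $Z$ is at most $\rho(s,z')$. The same covering argument in $Z_0$, applied to (3.13), gives $N_z\ge c\Delta^{-m/2}$.

Now suppose that a subinterval of $[5,7]$ of length $2(t+\Delta)$, with $t>0$, has no node of the $i$th axis in its interior. Take $s\in Y$ with $s_i$ at its midpoint. Let $y^\pm=y_s\pm te_i$, where $e_i$ is the $i$th coordinate vector. The segment $[y^-,y^+]$ lies in $[4,8]^l$. Along it $\overline{W^h}$ is affine, and $\overline W$ has second derivative at most $-2$. Hence
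$$\tfrac12[R(y^+)+R(y^-)]\le R(y_s)-t^2.$$
On the other hand,
$$\beta R(y^\pm)\ge\Phi(y^\pm)\ge\Phi(s)-A\Delta(t+\Delta)\ge\beta R(y_s)-A\Delta(t+\Delta).$$
Thus $\beta t^2\le A\Delta(t+\Delta)$, which forces $t\le C\Delta$. It follows that $N_i\ge c/\Delta$ for every $i$, and so $N\ge c\Delta^{-l-m/2}$. ∎

The next result shows that the term $h\,\omega(h)$ in (3.5) has the right order over Hölder classes.

THEOREM 3.8: *Let $0\le\theta\le1$. On the above domain, and with the above shocks, there is a family of models satisfying Assumptions 1–6 with $\alpha=1$, in which $D^2v$ and $D^2W$ have uniformly bounded norms and uniformly bounded $\theta$-Hölder constants, with the following property. Every triangulation with $N$ vertices has, in some model of the family, a policy error of at least $cN^{-(1+\theta)/d}$ at a vertex.*

PROOF: Let $n$ be the least integer with $n^d\ge2N$, and cut each side of $Y\times Z_0$ into $n$ equal parts. At least half of the resulting boxes have no vertex in their interior. Hence there is a small cube of $Y$, with center $s$, such that at least half of the $n^m$ boxes above it have this property. Let $p_1,p_2,\dots$ be the centers of those boxes.

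Fix a $C^\infty$ function $\psi$, supported in the interior of $[-1,1]^l\times Z_0$, with $|D\psi|\le1$, $\|D^2\psi\|\le1$ and $\int\frac{\partial\psi}{\partial k_1}(0,z)\,dz>0$. Put
$$f(x)=n^{-2-\theta}\sum_j\psi(n(x-p_j)).$$
Then $f$ vanishes at all vertices, and $|D\overline f(s)|\ge cn^{-1-\theta}$. Since $\|D^2f\|\le n^{-\theta}$ and $\|D^3f\|\le Cn^{1-\theta}$, the $\theta$-Hölder constant of $D^2f$ is bounded independently of $n$.

Let $v_0$ be given by (3.9) with $W=-|k|^2$, $G\equiv s$ and $A=4$, and let $v_1=v_0+f(k,z)$. Both satisfy Assumption 2 with $\alpha=1$. The family consists of all models obtained in this way. The policy for $v_0$ is $s$. The value function for $v_1$ is $-|k|^2+f$ plus a constant, and its policy is the constant $s_1$ that solves $4(s_1-s)=\beta D\overline f(s_1)$. Thus $|s_1-s|\le1/4$, and
$$5|s_1-s|\ge\beta|D\overline f(s)|\ge cn^{-1-\theta}.$$
Because $f$ vanishes at the vertices and does not depend on $y$, the two models have the same $W^h$ and the same $g^h$. At any given vertex, one of them has error at least $|s_1-s|/2$. ∎

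For $\theta>0$, Theorem 3.4 and Remark 3 show that oblique triangulations attain this order uniformly over the family. For $\theta=0$ the theorem says that bounds on second derivatives alone cannot yield more than the linear order of Santos and Vigo.

Our last lower bound applies to given one-sector models rather than to constructed ones.

THEOREM 3.9: *Let $l=1$ and let Assumptions 1–5 hold. Suppose that at some interior state $x_0=(k_0,z_0)$ we have $D_1g(x_0)\ne0$ and $D_{11}\overline W(g(x_0),z_0)<0$. Then $\|g-g^h\|\ge ch$ for small $h$ in each of the following cases.*

*(i) The grid is rectangular, with uniform capital step $h$.*

*(ii) $Q(z_0,\cdot)$ has finite support, and the triangulation is that of Section 3.1 for any fixed forms $\xi_i$.*

*In case (i), if also $|D_1g(x_0)|<1/2$ and the mesh size tends to zero, the bound holds for the maximal error over vertices.*

PROOF: Choose a neighborhood $U$ of $x_0$ and an interval $J_0$ about $g(x_0)$ such that $(k,y,z)\in\operatorname{int}\Omega$ and $D_{11}\overline W(y,z)\le-c$ whenever $(k,z)\in U$ and $y\in J_0$.

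Suppose that $\overline{W^h}(\cdot,z)$ has constant slope $\sigma$ on an interval $J\subset J_0$. Suppose also that two states $(k_1,z),(k_2,z)\in U$ have optimal choices $y_1,y_2\in J$ at distance at least $\kappa h$ from each other and from the ends of $J$. Let $\Delta$ be the larger of the policy errors at these states. If $\Delta<\kappa h$, both computed choices are interior to $J$ and satisfy $D_2v+\beta\sigma=0$. Comparison with (2.2) gives $|D_1\overline W(y_i,z)-\sigma|\le C\Delta$ for $i=1,2$, and hence $c\kappa h\le2C\Delta$. So it suffices to find such states with $\kappa>0$ independent of $h$.

In both cases $\overline{W^h}(\cdot,z_0)$ is piecewise affine on $J_0$ with $O(1/h)$ pieces. The choices $g(k,z_0)$ for $(k,z_0)\in U$ cover a fixed subinterval of $J_0$. Some piece meets this subinterval in an interval $J$ of length at least $ch$. Take for $y_1,y_2$ the points that trisect $J$.

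For the last claim, shrink $U$ so that $0<\mu_1\le|D_1g|\le\mu_2<1/2$ on it, and take a row of vertices close to $z_0$. The optimal choices along this row are monotone, with gaps between $\mu_1h$ and $\mu_2h$. Let $J$ be a capital cell containing $g(x_0)$. Its central part of length $2\mu_2h$ contains two of these choices. So $\kappa=\min\{\mu_1,\frac12-\mu_2\}$ will do. ∎

Case (ii) shows that the gain in order is lost if the innovation has a fixed finite number of outcomes. Nor can it be recovered by applying a quadrature rule with a fixed number of nodes to a continuous innovation, since the proof uses only the number of affine pieces of the computed expectation.

## 4. An Analysis of Some Growth Models

Both examples have $l=m=1$. We use the walls given by the forms $z/\mu$ and $k\pm z/(2\mu)$. The capital step is then $h$, the rows are $\mu h$ apart, and alternate rows are moved by $h/2$. Expanding the Hessian in the squares of these forms gives
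$$\tau=\tfrac1{16}D_{11}W+\tfrac{\mu^2}{12}D_{22}W. \tag{4.1}$$

**Example 1.** *A Quadratic Model.* Take the model $v_0$ from the proof of Theorem 3.8, in which $W=-k^2$ and $g\equiv s$. On any mesh $W^h-IW$ is constant. On a rectangular grid with capital nodes at multiples of $h$, the computed policy therefore minimizes the convex function $2(y-s)^2+\beta h^2b(y/h)$. It sticks at a node whenever $s$ is within $\beta h/4$ of that node, so the error can be as large as $\beta h/4$.

On the oblique mesh with $\mu=1$, identity (3.2) gives
$$W-IW=h^2\Big[\tfrac12\,b\Big(\frac{k+z/2}h\Big)+\tfrac12\,b\Big(\frac{k-z/2}h\Big)-\tfrac14\,b\Big(\frac zh\Big)\Big].$$
If $1/h$ is an even integer, the average of this expression over $Z_0=[-\frac12,\frac12]$ is $h^2/8$ for every $k\in K'$. The computed policy is then exact. In particular, the bound of Theorem 3.7(i) cannot hold in every model.

**Example 2.** *A One-Sector Stochastic Growth Model.* Consider the second example of Santos and Vigo, with $z$ denoting log productivity:
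$$v=\log(5\exp(z)k^{0.34}-y),\qquad z'=0.9z+\varepsilon,\qquad\beta=0.95.$$
The innovation is normal, truncated to $[-0.032,0.032]$. Let $K=[0.1,10]$, and require consumption to be at least $0.1$. We take $Z=[-0.4,0.4]$, slightly larger than their domain. The solution is
$$W=B_0+B_1\log k+B_2z,\qquad g=1.615\exp(z)k^{0.34},$$
with $B_1=0.34/0.677$. Assumptions 1–6 hold with $K_0=[0.4,6]$, $Z_0=[-0.392,0.392]$ and $\delta(h)=O(h)$.

At the deterministic steady state $D_1g=0.34$. By Theorem 3.9, on uniform rectangular grids with steps proportional to $h$ the policy error is exactly of order $h$, even at the vertices. On the oblique mesh, Theorem 3.4 gives a policy error of $O(h^2)$. By (3.4) and (4.1), the value error at the vertices is
$$W-W^h=\frac{B_1h^2}{16}\sum_{t\ge1}\beta^tE\,k_t^{-2}+O(h^3).$$

These statements are asymptotic. The cancellation in Lemma 3.3 takes place over two rows of the mesh, and the bound is informative only when $\nu(2\mu h)$ is small. The rows must therefore be close enough to resolve the distribution of the innovation.

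## 5. Concluding Remarks

We have studied how far the linear policy estimate of Santos and Vigo can be improved without changing their algorithm. For models with uniformly interior solutions, a Lipschitz Hessian of the value function and one additive innovation with a density of bounded variation, an oblique mesh raises the order from one to two. There are smooth models in which no fine triangulation does better, and in which rectangular grids do strictly worse.

Our bounds count vertices rather than arithmetic operations, and they presume exact maximization and integration. We have not run numerical experiments, so the mesh size at which the gain appears in calibrated models remains to be measured. It is also open whether the cancellation extends to graded meshes or to models with occasionally binding constraints.

## References

Boldrin, M. and L. Montrucchio (1986), "On the Indeterminacy of Capital Accumulation Paths," *Journal of Economic Theory* 40, 26–39.

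de Boor, C., K. Höllig and S. Riemenschneider (1993), *Box Splines*, Springer-Verlag.

Chow, C.-S. and J.N. Tsitsiklis (1989), "The Complexity of Dynamic Programming," *Journal of Complexity* 5, 466–488.

Freudenthal, H. (1942), "Simplizialzerlegungen von beschränkter Flachheit," *Annals of Mathematics* 43, 580–582.

Judd, K.L. and A. Solnick (1994), "Numerical Dynamic Programming with Shape-Preserving Splines," mimeo, Hoover Institution.

Křížek, M. and P. Neittaanmäki (1984), "Superconvergence Phenomenon in the Finite Element Method Arising from Averaging Gradients," *Numerische Mathematik* 45, 105–116.

Lovejoy, W.S. (1991), "Computationally Feasible Bounds for Partially Observed Markov Decision Processes," *Operations Research* 39, 162–175.

Maldonado, W.L. and B.F. Svaiter (2007), "Hölder Continuity of the Policy Function Approximation in the Value Function Approximation," *Journal of Mathematical Economics* 43, 629–639.

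Saldi, N., S. Yüksel and T. Linder (2017), "On the Asymptotic Optimality of Finite Approximations to Markov Decision Processes with Borel Spaces," *Mathematics of Operations Research* 42, 945–978.

Santos, M.S. (1991), "Smoothness of the Policy Function in Discrete Time Economic Models," *Econometrica* 59, 1365–1382.

Santos, M.S. (2000), "Accuracy of Numerical Solutions Using the Euler Equation Residuals," *Econometrica* 68, 1377–1402.

Santos, M.S. and J. Vigo (1995), "Accuracy Estimates for a Numerical Approach to Stochastic Growth Models," Discussion Paper 107, Institute for Empirical Macroeconomics, Federal Reserve Bank of Minneapolis.

Santos, M.S. and J. Vigo-Aguiar (1998), "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models," *Econometrica* 66, 409–426.

Stachurski, J. (2008), "Continuous State Dynamic Programming via Nonexpansive Approximation," *Computational Economics* 31, 141–160.

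## 6. Appendix

Part I concerns the exact model, and adapts the comparison of quadratic expansions used by Santos (1991) and by Santos and Vigo. Part II concerns the computed objective.

### PART I: Stability of Optimal Paths and Regularity of the Hessian

PROOF OF LEMMA 3.1: Both paths remain in $S_1$. Suppose first that $x$ and $x'$ have the same shock. Put
$$d_t=\beta^tE|k_t'-k_t|^2,\qquad B_t=\beta^tE\big[W(x_t)+D_1W(x_t)(k_t'-k_t)-W(x_t')\big].$$
Then $0\le B_t\le\frac\gamma2d_t$. Assumption 2 gives
$$v(k_t',k_{t+1}',z_t)\le v+D_1v\,(k_t'-k_t)+D_2v\,(k_{t+1}'-k_{t+1})-\tfrac\alpha2|k_{t+1}'-k_{t+1}|^2,$$
where $v$ and its derivatives on the right are evaluated at $(k_t,k_{t+1},z_t)$. Combining this with Bellman's equation and (2.2), we obtain
$$B_t\ge\tfrac\alpha2d_{t+1}+B_{t+1}\ge(1+\alpha/\gamma)B_{t+1}.$$
Hence $d_t\le C\eta_0^t\,d_0$, with $\eta_0=\gamma/(\alpha+\gamma)$.

In general, Assumption 4 gives $|z_t-z_t'|\le C|x-x'|$. Define $k_j^j=k_j'$, and $k_{t+1}^j=g(k_t^j,z_t)$ for $t\ge j$. Then
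$$k_t'-k_t=(k_t^0-k_t)+\sum_{j<t}(k_t^{j+1}-k_t^j).$$
At date $j+1$ the paths $k^{j+1}$ and $k^j$ differ by $|g(k_j',z_j')-g(k_j',z_j)|\le C|x-x'|$. From then on they are optimal paths with common shocks. Applying the first case conditionally, each of the $t+1$ terms above has second moment at most $C\beta^{-t}\max\{\beta,\eta_0\}^t|x-x'|^2$. The lemma follows for any $\eta$ with $\max\{\beta,\eta_0\}<\eta<1$. ∎

PROOF OF COROLLARY 3.5: By Theorem 3.4 it suffices to show that $D^2W$ is $\theta$-Hölder on $S_1$. The function $W(k,z)-v(k,y,z)-\beta\overline W(y,z)$ is non-negative and vanishes on the graph of $g$. On that graph its Hessian is therefore positive semidefinite, and it is zero on tangent directions. For $\pi=(p,r)\in R^l\times R^m$ and $q\in R^l$ this reads
$$\pi\cdot D^2W(x)\pi\ \ge\ (p,q,r)\cdot D^2v\,(p,q,r)+\beta E\big[D_2W(x_1)\,D_{11}\varphi(z,\varepsilon_1)(r,r)+\pi_1\cdot D^2W(x_1)\pi_1\big],$$
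where $\pi_1=(q,D_1\varphi(z,\varepsilon_1)r)$. Equality holds for $q=Dg(x)\pi$.

Take this equality at $x$, and subtract the inequality at $x'$ for the same $(p,q,r)$. The functions $g$, $DW$, $D^2v$, $\varphi$, $D_1\varphi$ and $D_{11}\varphi$ are Lipschitz on the relevant sets, and $D^2W$ is bounded. With $H_t=D^2W(x_t)-D^2W(x_t')$ we thus get
$$\pi\cdot H_0\pi\le C|x-x'|\,|\pi|^2+\beta E\,[\pi_1\cdot H_1\pi_1].$$
Iterate this inequality along $\pi_t=(\partial x_t/\partial x_0)\pi$. Lemma 3.1 and Fatou's lemma give $\beta^tE|\pi_t|^2\le C\eta^t|\pi|^2$, so the terminal term tends to zero. Exchanging $x$ and $x'$, we conclude that
$$\|H_0\|\le C\sum_{t\ge0}\eta^t\sup|x_t-x_t'|,$$
where the supremum is over realizations.

For some $\Lambda\ge1$ we have $|x_t-x_t'|\le\Lambda^t|x-x'|$. Since $S$ is bounded, $|x_t-x_t'|\le C\Lambda^{\theta t}|x-x'|^\theta$ for $0<\theta\le1$. Choosing $\theta$ with $\eta\Lambda^\theta<1$ proves the first claim. If $\|D_1g\|\le1$ on $S_1$, then $|x_t-x_t'|\le C(1+t)|x-x'|$, and $D^2W$ is Lipschitz. ∎

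### PART II: Concavity of the Computed Objective

PROOF OF COROLLARY 3.6: Let $R=\overline{W-W^h}(\cdot,z)$. Walls have probability zero, as shown in Lemma 3.3. By dominated convergence,
$$DR(y)=\int D_1(W-W^h)(y,z')\,Q(z,dz').$$
It suffices to compare $DR$ at points $y,y'\in\operatorname{int}K_*$ with $|y'-y|\le h$.

Let $x=(y,z')$ and $x'=(y',z')$ lie on no wall. Put
$$t_a=L_a(y'-y,0)/h,\qquad n_a=\lfloor L_a(x')/h\rfloor-\lfloor L_a(x)/h\rfloor .$$
Let $P$ be the second-order Taylor polynomial of $W$ at $x$. By (3.8) and (3.1), $W^h-IP$ has gradient $O(h^2)$ at both points. By (3.2), $I(L_a^2)$ has gradient $h(2\lfloor L_a/h\rfloor+1)L_a$. If all $n_a$ vanish, the two points lie in the same simplex. Consequently
$$DW^h(x')-DW^h(x)=2h\sum_aw_a(x)\,n_aL_a+O\Big(h^2\sum_a|n_a|\Big). \tag{6.1}$$
Taylor's theorem gives
$$DW(x')-DW(x)=2h\sum_aw_a(x)\,t_aL_a+O(|y'-y|^2). \tag{6.2}$$

Now $n_a-t_a=\psi(L_a(x)/h)$, where $\psi(s)=\lfloor s+t_a\rfloor-\lfloor s\rfloor-t_a$. This function has period one, mean zero, and $\int_0^1|\psi|\le2|t_a|$. It therefore has a primitive $\Psi$ with $|\Psi|\le2|t_a|$.

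Let $w$ be $w_a$ or the constant one. Apply the bound $\nu(s)\le Cs$ to the function $w(y,\cdot)\,\Psi(L_a(y,\cdot)/h)$, extended by zero outside $Z_1$. Divide by $s$ and let $s\to0$. Since $w$ is Lipschitz and $L_a(0,e)\ne0$, dominated convergence gives
$$\Big|\int w(y,z')\,(n_a-t_a)\,Q(z,dz')\Big|\le Ch|t_a|\le C|y'-y|.$$
The integer $n_a$ is zero or has the sign of $t_a$. So the case $w=1$ also gives $\int|n_a|\,dQ\le C|y'-y|/h$. Integrating the difference of (6.1) and (6.2), we obtain
$$|DR(y')-DR(y)|\le Ch|y'-y|.$$

The computed objective is $v+\beta\overline W-\beta R$. It is thus strongly concave over the feasible choices in $K_*$, with modulus $\alpha-Ch$. All of its maximizers lie in $K_*$, so there is only one. ∎
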